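# A Polylogarithmic Approximation Algorithm for Asymmetric Metric Multi-Depot Routing with Limited Fleets and Tour Size Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider routing from any number of depots when travel costs are asymmetric and obey the triangle inequality. Each depot has an opening cost and a limited fleet, and each vehicle returns to its own depot. Every tour must contain between $L$ and $Q$ customers, where $L$ and $Q$ are part of the input. We give a polynomial-time algorithm that meets all these constraints exactly and comes within a polylogarithmic factor of the optimal cost. On $n$ nodes, and for every fixed $\varepsilon>0$, the factor is $O(\alpha\log^{7+\varepsilon}n)$. Here $\alpha$ is the approximation ratio available for the directed $k$-tour problem, which is known to be $O(\log^2 n)$. The result extends to split deliveries with polynomially bounded demands and to directed cycle covers with cycle sizes in a given interval. For unsplittable demands it holds with exact fleet limits and a bounded overload of the vehicles.

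**Keywords.** Approximation algorithm, asymmetric, multi-depot, limited fleet, location routing.

## 1 Introduction

This paper concerns routing problems with *asymmetric costs*, *multiple depots* and *limited fleets*. The node set $V'$ consists of depots $D$ and customers $V$, and $n=|V'|$. Traveling from $i$ to $j$ costs $c_{ij}\ge0$. We assume throughout that $c_{ik}\le c_{ij}+c_{jk}$ for all nodes, but we assume no relation between $c_{ij}$ and $c_{ji}$.

Uit het Broek et al. [13] developed one model, and one branch-and-cut framework, for four such problems:

(i) the A-MDTSP, with one uncapacitated vehicle per depot;

(ii) the A-MDmTSP, with several vehicles per depot and lower and upper bounds on the tour size;

(iii) the A-MDCVRP, with several capacitated vehicles per depot and customer demands;

(iv) the A-CLRP, which adds depot opening costs to the A-MDCVRP.

Their experiments show that good feasible solutions can be hard to find, and that the difficulty depends on the type of asymmetry. This raises the question of what solution quality can be guaranteed in polynomial time under arbitrary asymmetry.

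For variant (i), Friggstad [7] obtained the ratio $O(\log n)$, and Christalla and Traub [4] recently obtained a constant. Guarantees for limited fleets of capacitated vehicles have been studied under symmetric costs, with split deliveries. Lai et al. [9] and Zhao et al. [14] give constant ratios for a fixed number of depots. Tree embeddings give $O(\log n)$ for any number of depots (see [14]). Zhao and Xiao [15] recently gave a constant ratio for a related network design problem and applied it to this setting.

Symmetric algorithms can be run on the round-trip costs $c_{ij}+c_{ji}$, but this may inflate a tour with $Q$ customers by a factor $Q+1$. The same obstacle appears without depots. For covering a directed metric by cycles with prescribed sizes, the general algorithm of Manthey [11] has ratio $O(n)$. We know of no earlier polylogarithmic guarantee for variants (ii)–(iv) with limited fleets, even with unit demands.

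Our main contribution is such a guarantee for the whole model with unit demands (Theorem 2). Fleet limits, both tour size bounds and opening costs are handled together, and no constraint is violated. Up to a polylogarithmic factor, the model is therefore no harder to approximate than finding one cheap tour through $k$ nodes.

The difficulty is that a long directed tour can pass many distant groups of customers at almost no extra cost. It can collect their excess customers cheaply, but it cannot cheaply collect their empty seats. With a tight fleet, serving one more customer may require a sequence of exchanges between tours of very different lengths.

Our second contribution is a structural result that controls these exchanges (Theorem 1). Suppose that a region has more unserved customers than an optimal solution serves from outside it. If they cannot simply be given a new vehicle, then one of two operations is cheap. We can *pull* enough customers towards them to start a new tour, or we can *push* them into empty seats. A push can be arranged to move from longer to shorter scales only, which lets us find one by dynamic programming.

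Section 2 states the model and reformulates it on a hierarchy of clusters. Section 3 contains the structural results, and Section 4 the algorithms for pulling and pushing. Section 5 assembles the approximation algorithm, and Section 6 concludes.

## 2 Problem formulation

### 2.1 Generic model

Depot $d$ has $m_d$ vehicles and opening cost $f_d\ge 0$. Integers $1\le L\le Q$ are given. A *tour* starts at a depot, visits between $L$ and $Q$ customers, and returns to that depot. A solution puts each customer on exactly one tour and uses at most $m_d$ tours from depot $d$. Its cost is the total tour length plus the opening costs of the depots used. Table 1 lists the special cases from [13].

Table 1: The four variants with unit demands. An entry $*$ is unrestricted.

| Variant | $L$ | $Q$ | $m_d$ | $f_d$ |
|---|---|---|---|---|
| A-MDTSP | 1 | $n$ | 1 | 0 |
| A-MDmTSP | $*$ | $*$ | $*$ | 0 |
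| A-MDCVRP | 1 | $*$ | $*$ | 0 |
| A-CLRP | 1 | $*$ | $*$ | $*$ |

An instance is feasible exactly when $k_0=\lceil |V|/Q\rceil$ satisfies $k_0\le\sum_d m_d$ and $k_0L\le |V|$. We assume feasibility and write OPT for the optimal cost. We may assume $Q,m_d\le n$. We also assume that $n$ exceeds a suitable constant, since smaller instances can be enumerated.

We use two known tools.

**(T1) Directed $k$-tours.** Given an asymmetric metric, a root and an integer $k$, the $k$-tour problem asks for a shortest closed walk through the root that visits at least $k$ nodes. Let $\alpha\ge1$ be a ratio achievable in polynomial time on $n^{O(1)}$ nodes. Bateni and Chuzhoy [1] prove $\alpha=O(\log^2n/\log\log n)$, and a recent preprint [16] announces a constant. By copying nodes, the same ratio applies to collecting weight at least $k$, for polynomially bounded nonnegative integer node weights.

**(T2) Rounding circulations.** Suppose that a circulation $\xi\ge0$ sends at least one unit out of every set that separates two nodes of a terminal set. Then a closed walk through all terminals, of length $O(c\cdot\xi)$, can be found in polynomial time. This follows by splitting off the other nodes [6, 8] and applying the constant-factor rounding of Svensson et al. [12].

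We may assume that all costs are integers in $[1,n^3]$. To see this, try every value $M$ for the largest single cost in an optimal solution. Put $\mu=M/n$ if $M>0$. If $M=0$, let $\mu$ be the smallest positive cost divided by $n^3$. Replace each arc or opening cost $\gamma$ by $\min\{\lfloor\gamma/\mu\rfloor+1,n^3\}$, which preserves the triangle inequality.

An optimal solution has at most $3n$ cost terms, so the new optimum is at most $\mathrm{OPT}/\mu+3n\le6n^2$. A polylogarithmic approximation therefore uses no cost equal to $n^3$. Returning to the original costs loses a factor of at most 4 if $M>0$, and gives cost zero if $M=0$.

### 2.2 Cluster hierarchy

Fix $0<\varepsilon\le1$. Put $\rho_{ij}=c_{ij}+c_{ji}$, $\kappa=\max\{2,\lceil\log^\varepsilon n\rceil\}$ and $h=\lceil\log_\kappa(2n^3)\rceil$.

A *hierarchy* is a sequence of nested partitions of $V'$, with the singletons at level 0 and $V'$ at level $h$. A cluster $w$ at level $\ell$ must have $\rho$-diameter at most $\Delta_w=\kappa^\ell$. Clusters at different levels are regarded as distinct, so the clusters form a tree. We write $y\le w$ if $y$ lies in the subtree of $w$, and $p(y)$ for the parent of $y$. Nodes are identified with their level-0 clusters. The *hub* of a tour is the lowest cluster that contains it.

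The next lemma is the tree embedding argument of [2, 5], applied to whole tours.

**Lemma 1.** *One can list hierarchies in polynomial time such that, for every solution, one of them satisfies $\sum_T\Delta_{\mathrm{hub}(T)}=O(\kappa\log n)\sum_Tc(T)$. The sums run over the tours of the solution.*

*Proof.* Choose $\beta$ uniformly in $[1/4,1/2]$. Independently, give the nodes 5-wise independent uniform keys in $\{0,\dots,P-1\}$, for a prime $P\in[n,2n]$. Order the nodes by key, breaking ties by index. For each $\ell<h$, label every node by the first node within $\rho$-distance $\beta\kappa^\ell$ of it. Obtain level $\ell$ by splitting the clusters of level $\ell+1$ according to these labels. This gives a hierarchy, and only polynomially many outcomes are possible.

A given node comes first among $i\ge2$ given nodes with probability $O(1/i)$. Indeed, if its key is $t$, the number of smaller keys among the others has mean $s=(i-1)t/P$. For $s\ge1$, the fourth moment bound shows that this number is zero with probability at most $4/s^2$. Averaging over $t$ gives the claim.

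A tour $T$ has $\rho$-diameter at most $c(T)$. Let $z_i$ be the $i$-th closest node to $T$, at distance $d_i$. If $T$ receives different labels at level $\ell$, then some $z_i$ precedes $z_1,\dots,z_{i-1}$ and satisfies $d_i\le\beta\kappa^\ell<d_i+c(T)$. The intervals $[\kappa^\ell/4,\kappa^\ell/2]$ have disjoint interiors, so
$$\sum_\ell\kappa^{\ell+1}\Pr[d_i\le\beta\kappa^\ell<d_i+c(T)]\le4\kappa\,c(T).$$
Hence the expectation of $\Delta_{\mathrm{hub}(T)}$ is at most $4\kappa\,c(T)\sum_iO(1/i)$. Summing over $T$ proves the lemma. □

The algorithm is run on every listed hierarchy. For the analysis, fix an optimal solution and a hierarchy supplied for it by Lemma 1. Let $\eta^*(u)$ be the hub of the optimal tour that serves customer $u$.

For a cluster $x$, an optimal tour is *local* if its hub is at most $x$. Let $\Gamma_x$ be the sum of $c(T)+\Delta_{\mathrm{hub}(T)}$ over the local tours, plus the opening costs of their depots. Write $\Gamma$ for this quantity at the root. For every level $\ell$,
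$$\sum_{x\text{ at level }\ell}\Gamma_x\le\Gamma=O(\kappa\log n)\,\mathrm{OPT}.\tag{1}$$
Let $r^*_x$ be the number of customers $u\in x$ with $\eta^*(u)>x$.

### 2.3 Cluster formulation

Choose a *center* $o_w\in w$ for each cluster. The *link* of a non-root cluster $y$ is the closed walk $(o_y,o_{p(y)},o_y)$. Its *weight* is $\Delta_{p(y)}$, which bounds its length. For $y\le w$, the *chain* from $y$ to $w$ consists of the links on the tree path between them. It weighs at most $2\Delta_w$.

The algorithm maintains a *state* with the following parts:

- A collection of *purchased* closed walks. Each is *owned* by a cluster that contains it, and the link of $y$ is always owned by $p(y)$.
- A set of open depots and a set of *started* vehicles.
- A cluster $\eta(u)$ for each customer $u$, called its *hub*. Each customer is either *waiting* or *seated* in a started vehicle.

The *reach* $K_w$ is the set of nodes connected to $o_w$ by purchased walks with owners at most $w$. Thus $o_w\in K_w\subseteq w$, and
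$$j\le w\ \text{ and }\ K_j\cap K_w\neq\emptyset\quad\Longrightarrow\quad K_j\subseteq K_w.\tag{2}$$
Every state must satisfy three conditions.

**(S1)** Every customer $u$ lies in $K_{\eta(u)}$.

**(S2)** If $u$ is seated in a vehicle of depot $d$, then $d\in\eta(u)$ and the chain from $d$ to $\eta(u)$ is purchased.

**(S3)** Every started vehicle seats between $L$ and $Q$ customers. At most $m_d$ vehicles are started at depot $d$, and none unless $d$ is open.

Initially nothing is purchased, opened or started, and each customer waits at its own level-0 cluster. Let $W$ be the total length of the purchased walks, links included. Let $B$ be the total weight of the purchased links.

**Lemma 2.** *A state without waiting customers can be turned in polynomial time into a feasible solution that uses only open depots and has length at most $hW+4B+2\sum_u\Delta_{\eta(u)}/Q$.*

*Proof.* Record the load of every started vehicle, and call all these vehicles unfinished. Process the clusters from the bottom up. The pool at $w$ consists of the customers with hub $w$ and those passed on by its children. While the pool is at least as large as the recorded load of some unfinished vehicle in $w$, remove that many customers and call the vehicle finished. Pass the remaining customers to $p(w)$.

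By (S2), the remaining pool is no larger than the total load of the unfinished vehicles in $w$. It is therefore empty if there are none. Otherwise it is smaller than $Q$ and smaller than that total load. Some vehicle in $w$ then seats a customer whose hub is above $w$, so the link of $w$ is purchased. It follows that nothing remains at the root. By (S1) and (2), the pool at $w$ always lies in $K_w$.

Suppose that $t_w>0$ customers are removed at $w$. Let $b_w$ be the number of children of $w$ with purchased links. Then $b_w\ge1$, since an unfinished vehicle came from a child. Also $t_w\le|\eta^{-1}(w)|+Qb_w$.

Order these customers along an Euler tour of the walks forming $K_w$. Split them into $\lceil t_w/Q\rceil$ consecutive groups of sizes as equal as possible. The number of vehicles finished at $w$ lies between $\lceil t_w/Q\rceil$ and $t_w/L$. So the group sizes lie in $[L,Q]$, and each group can be given its own vehicle. Joining a group to its depot costs at most $2\Delta_w$.

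Each purchased walk is used at no more than $h$ clusters, and $\sum_w\Delta_wb_w=B$. Summing gives the bound. □

## 3 Structural results

### 3.1 Closure conditions

Purchased links will serve as connections in later steps. Paying for them again in each step would make the cost grow exponentially. We avoid this by buying certain connections in advance.

A purchased link of a cluster $y<w$ is *loose* for $w$ if $o_y\notin K_w$. The *loose weight* of a walk in $w$ is the total weight of the loose links whose node $o_y$ lies on the walk. We impose two further conditions.

**(C1)** If at least $Q/4$ customers in $y$ have hubs above $y$, then the link of $y$ is purchased.

**(C2)** If a closed walk in $w$ meets $K_w$ and has loose weight $k>0$, then its length exceeds $3k$.

A *raise* is a change of a customer's hub to a higher cluster. Let $\Pi$ be the sum of $\Delta_w/Q$ over all raises so far, where $w$ is the new hub.

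**Lemma 3.** *Conditions (C1) and (C2) can be restored in polynomial time by purchases. In any sequence of states that begins with the initial one and never undoes a purchase, the links bought for (C1) weigh at most $8\Pi$. The walks bought for (C2) have total length at most $3\alpha hB$.*

*Proof.* Buy the links required by (C1). When the link of $y$ is bought, at least $Q/4$ customers have been raised across it. Charge $4\Delta_{p(y)}/Q$ to one such raise of each. A raise to $w$ is charged at most $8\Delta_w/Q$ in total.

For (C2), apply (T1) to the loose weights in $w$, for every root in $K_w$ and every $k\ge1$ up to the total loose weight. Whenever it returns a walk of length at most $3\alpha k$, buy that walk with owner $w$. When no such purchase remains, (C2) holds. Each purchase makes links of total weight at least $k$ cease to be loose for $w$. Reaches only grow, so this happens to a link at most once for each of at most $h$ clusters. □

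Let $\mathcal R$ be a family of closed walks, each owned by a cluster that contains it. These walks need not be purchased. Let $C_w$ be the total length of those with owners at most $w$. The *extended reach* $K_w^+$ is the smallest set that contains $o_w$ and is closed under two rules:

(a) If it meets a walk of $\mathcal R$ or a purchased link, with owner at most $w$, then it contains all nodes of that walk.

(b) If it contains a seated customer $u$ with $\eta(u)\le w$, then it contains $o_{\eta(u)}$.

**Lemma 4.** *Suppose that (C2) holds for $w$. Then $K_w^+\setminus K_w$ can be covered by closed walks in $w$ that each meet $K_w$ and have total length at most $3C_w$.*

*Proof.* Build $K_w^+$ by applying the rules. Whenever (b) adds a new node $o_j$, with $j=\eta(u)$, record the *jump* $(u,o_j,u)$. It has length at most $\Delta_j$, and there is at most one jump for each $j$. The jumps and all walks to which (a) applies form a connected Eulerian multigraph containing $o_w$.

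Delete the purchased links that are not loose, and the jumps with $o_j\in K_w$. By (S1) and (2), all nodes of the deleted walks lie in $K_w$. Each remaining component is therefore Eulerian and meets $K_w$.

Consider a remaining jump to $o_j$. By (S2), some child of $j$ has a purchased link. This link has weight $\Delta_j$, is loose, and lies in the component of the jump. Different jumps are matched to different links in this way.

Suppose that a component has loose weight $k$ and contains walks of $\mathcal R$ of total length $C'$. Its length is at most $C'+2k$. By (C2), either $k=0$ or $3k<C'+2k$. In both cases its length is at most $3C'$. □

### 3.2 Pulling or pushing

A cluster $x$ is *ready* if the following hold:

- Every customer who is seated and lies in $x$, or is seated in a vehicle from $x$, has hub at most $x$.
- Every waiting customer in $x$ has hub at least $x$.
- (C1) holds for all $y<x$, and (C2) holds for all $w\le x$.

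Let $x$ be ready, and let $e$ be the number of waiting customers with hub $x$. The other waiting customers in $x$ are called *deferred*. We assign a *surplus* to the nodes of $x$. A deferred customer has surplus 1, and all other customers have surplus 0. The surplus of a depot is the sum of $(\text{load}-L)$ over its started vehicles.

From now on, $\mathcal R$ consists of:

**(R1)** the local optimal tours, each owned by its hub;

**(R2)** the chain from the depot to the hub of each local tour, and the link of each $y<x$ that contains at least $Q/4$ customers $u$ with $y<\eta^*(u)\le x$;

**(R3)** the chains to $x$ from at most two clusters, which we may choose.

Count links by their weight. A local tour $T$ then accounts for $c(T)$ in (R1) and for at most $2\Delta_{\mathrm{hub}(T)}$ through its chain. By the charging in Lemma 3, it accounts for at most $8\Delta_{\mathrm{hub}(T)}$ through the other links of (R2). A chain of (R3) contributes to $C_w$ only if $w$ lies on it, and then contributes at most $2\Delta_w$. Therefore
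$$C_x\le10\Gamma_x+4\Delta_x,\qquad\sum_{w\le x}C_w\le10h\Gamma_x+8\Delta_x.\tag{3}$$
The first bound also applies to the total weight of the links in $\mathcal R$.

Call a link *available* if it is purchased or belongs to $\mathcal R$. The *transfer network* has the clusters $y\le x$ and a sink as its nodes, with source $x$. It has three types of arcs:

- uncapacitated arcs in both directions between $y$ and $p(y)$, if the link of $y$ is available;
- a unit arc from $\eta(u)$ to $\eta^*(u)$, for each customer $u$ for which both clusters are at most $x$;
- an arc from each depot to the sink, whose capacity is the number of empty seats in its started vehicles.

For $y\le x$, the *$y$-zones* are the components into which the available links divide the subtree of $y$. For a set $S$ of clusters, let $J(S)$ count the started vehicles, and $J^*(S)$ the local tours, whose depots are level-0 clusters of $S$. By (S2), a depot lies in the same $x$-zone as the hubs of the customers seated in its vehicles. By (R2), it also lies in the same $x$-zone as the hubs of its local tours.

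**Theorem 1.** *Let $x$ be ready and let $e>r_x^*$.*

*(i) Suppose that $J(S)\ge J^*(S)$ for every union $S$ of $x$-zones that contains $x$. Then the transfer network has a flow of value $e-r_x^*$.*

*(ii) Suppose that $e<L$. Then (R3) can be chosen so that $K_x^+$ has surplus at least $L-e$, or the transfer network has a flow of value $e-r_x^*$.*

*Proof.* (i) The source side $S$ of a finite cut is a union of $x$-zones containing $x$. Let $t$ be the total load of its started vehicles. Exactly $t+e$ customers have $\eta(u)\in S$. At most $QJ^*(S)$ of them have $\eta^*(u)\in S$, and at most $r_x^*$ have $\eta^*(u)>x$. Each of the others gives an arc leaving $S$. The arcs to the sink have total capacity $QJ(S)-t$. The cut thus has capacity at least
$$e-r_x^*+Q\,(J(S)-J^*(S))\ge e-r_x^*.$$

(ii) First let $2L\le Q$. Suppose that $x$ contains a started vehicle, with load $t$, and take the chain from its depot. If $Q-t\ge e$, there is a flow of value $e$. Otherwise the depot has surplus at least $t-L\ge L-e$.

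If $x$ contains no started vehicle, take the chain from the hub of a local tour. Such a tour exists because $e>r_x^*$. Its customers lie in $K_x^+$ and are all waiting, so at least $L-e$ of them are deferred.

Now let $2L>Q$. Write $\sigma(y)$ for the value of $J^*-J$ on the subtree of $y$. Call $y$ *clean* if $J=J^*$ on every $y$-zone except possibly the one containing $y$. In that case $J^*-J=\sigma(y)$ on every union of $y$-zones that contains $y$.

*Claim.* Suppose that $y$ is clean, that $\sigma(y)\ge1$, and that $o_y\in K_x^+$. Suppose also that $y=x$ or the link of $y$ is not in (R2). Let $b$ count the customers in $y$ that are neither deferred nor seated with hub at most $y$. Then $K_x^+\cap y$ has surplus at least $L-b$.

To prove the claim, let $S$ be the union of the $y$-zones whose centers lie in $K_x^+$. Then $J^*(S)\ge J(S)+1$. The local tours counted by $J^*(S)$ lie in $K_x^+\cap y$ and contain at least $L(J(S)+1)$ customers. By rule (b) and (S2), each of these customers is deferred, is counted by $b$, or is seated in a vehicle of $S$. Those vehicles seat $LJ(S)$ customers plus the surplus of their depots. The claim follows.

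Call $y<x$ *unbalanced* if $\sigma(y)\neq0$ and its link is neither purchased nor in (R2). The value of $J^*-J$ on a zone equals $\sigma$ at its top cluster, minus the sum of $\sigma$ over the subtrees hanging directly below the zone. Hence the minimal unbalanced clusters are clean. They are also pairwise disjoint. At least one of the following cases applies.

*Case 1: there are at most two minimal unbalanced clusters.* Take their chains for (R3). The link of every unbalanced cluster becomes available, so $x$ is clean. If $\sigma(x)\le0$, part (i) applies. If $\sigma(x)\ge1$, the claim applies to $y=x$ with $b=e$.

*Case 2: two minimal unbalanced clusters have $\sigma\ge1$.* Take their chains. Their links are not purchased, so (C1) gives $b<Q/4$ for each. By the claim, $K_x^+$ has surplus more than $2(L-Q/4)>L$.

*Case 3: two minimal unbalanced clusters $y_1,y_2$ have $\sigma\le-1$.* Take their chains, and consider a finite cut with source side $S$. Let $S_i$ be the part of $S$ in the subtree of $y_i$. It contains $y_i$, so $J(S_i)\ge J^*(S_i)+1$.

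Let $t_i$ customers be seated in the vehicles of $S_i$. Their hubs lie in $S_i$, because the link of $y_i$ is not purchased. At most $QJ^*(S_i)$ of them have $\eta^*(u)\in S_i$. By (R2), fewer than $Q/4$ have $y_i<\eta^*(u)\le x$. Let $s_i$ of them have $\eta^*(u)>x$, so that $s_1+s_2\le r_x^*$. Each of the others gives an arc leaving $S$. Adding the $QJ(S_i)-t_i$ empty seats, the cut has capacity at least
$$\sum_{i=1,2}\left(Q-Q/4-s_i\right)\ge 3Q/2-r_x^*\ge e-r_x^*.\qquad\square$$

## 4 Augmentation algorithms

Throughout this section, $x$ is ready. The algorithms do not know $\mathcal R$, which appears only in their guarantees.

### 4.1 Extending a reach

Let $w\le x$, let the nodes of $w$ have nonnegative integer weights of at most $n$, and let $1\le a\le n$ be an integer target. We extend $K_w$ by the usual greedy rule for partial covering. The procedure fails if the total weight is below $a$.

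The weight in $K_w$ counts as collected from the start. Let $a'$ be the part of the target that is still missing. Apply (T1) to the uncollected weights, for every root in $K_w$ and every $1\le k\le a'$. Select the walk with the smallest ratio of length to $k$, and repeat. The *half version* stops when $a'\le a/2$. The *full version* stops when $a'\le0$.

**Lemma 5.** *Suppose that $K_w^+$ has weight at least $a$. Then the half version selects walks of total length at most $6\alpha C_w$, and the full version selects walks of total length at most $3\alpha(1+\ln a)C_w$.*

*Proof.* The walks of Lemma 4 contain uncollected weight at least $a'$. One of them therefore collects weight at least $k$, for some $1\le k\le a'$, at length at most $3C_wk/a'$. So a step with parameter $k$ costs at most $3\alpha C_wk/a'$ and reduces $a'$ by at least $k$. The ratios $k/a'$ sum to at most 2 in the half version and at most $1+\ln a$ in the full version. □

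### 4.2 Pulling

To *start a vehicle at $x$* is to take an unstarted vehicle from an open depot in $x$ and buy the chain from that depot to $x$.

Suppose that $0<e<L$ and that such a vehicle exists. A *pull* runs the full version in $x$ on the surplus, with target $L-e$, and buys the selected walks with owner $x$. It then starts a vehicle at $x$ and seats in it the $e$ waiting customers and $L-e$ further customers, all with hub $x$.

These further customers are deferred customers in $K_x$, or are taken from vehicles whose depots lie in $K_x$. No vehicle is left with fewer than $L$ customers. By (S1), (S2) and (2), every customer of such a vehicle lies in $K_x$. Conditions (S1)–(S3) are thus preserved, and $\Pi$ grows by at most $\Delta_x$.

### 4.3 Pushing

For $w<j\le x$ and $1\le a\le n$, give weight 1 to the customers in $w$ with hub $j$, and weight 0 to all other nodes. Let $\varphi_{jw}(a)$ be the length selected by the half version in $w$ with target $a$, or $\infty$ if it fails. Put $\varphi_{jw}(0)=0$ and $\Lambda=\alpha h$.

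A *scheme* consists of a set of new links and integers $0\le a_{jw}\le n$ for $w<j\le x$. Its *price* is $\Lambda$ times the weight of the new links, plus $\sum\varphi_{jw}(a_{jw})$. Its *value* is the maximum flow from $x$ to the sink in the network with:

- an uncapacitated arc from $p(y)$ to $y$, if the link of $y$ is purchased or new;
- an arc from $j$ to $w$ of capacity $a_{jw}$;
- the sink arcs of the transfer network.

All arcs between clusters now point downward.

**Lemma 6.** *If the transfer network has a flow of integer value $v\le n$, then there is a scheme of value at least $v$ and price $O(\alpha h(h\Gamma_x+\Delta_x))$.*

*Proof.* Decompose an integral flow into $v$ simple paths. We shortcut each path, starting at $x$.

Suppose that the path is at a cluster $j$ and that all its later clusters are strictly below $j$. Let $w$ be a later cluster of highest level. Consecutive clusters on the path are comparable in the tree. Leaving the subtree of $w$, in either direction along the path, would therefore require a cluster above $w$. So all clusters after $j$ are at most $w$.

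If the path leaves $j$ along a link, then it enters $w$, and we keep this arc. Otherwise it leaves along the arc of a customer $u$ with $\eta(u)=j$. We claim that $u\in K_w^+$.

Follow the path backward from $w$ to $\eta^*(u)$. We show that the center of each cluster met lies in $K_w^+$. Across a link, this follows from rule (a). Across the arc of a customer $u'$, suppose that the center of $\eta^*(u')$ lies in $K_w^+$. By (R1) and (R2), so does the optimal tour of $u'$. Since $\eta(u')\le w<x$, this customer is seated, and rule (b) adds the center of $\eta(u')$. Finally, the optimal tour of $u$ lies in $K_w^+$, which proves the claim.

Replace this part of the path by one arc from $j$ to $w$, and continue from $w$. Let $a_{jw}$ count the arcs created in this way. Different paths use different customers, so $K_w^+$ contains at least $a_{jw}$ customers with hub $j$. Lemma 5 gives $\varphi_{jw}(a_{jw})\le6\alpha C_w$.

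Take the unpurchased links of $\mathcal R$ as the new links. Each $w$ has at most $h$ proper ancestors, so (3) gives the stated price. □

The hierarchy has height $h=O(\log n/(\varepsilon\log\log n))$. This keeps the following dynamic program polynomial. Reducing a tree to this height for the sake of running time is a known device; see [3].

**Lemma 7.** *Given $1\le v\le n$, suppose that some scheme has value at least $v$ and finite price $\pi$. Then a scheme of value at least $v/2$ and price at most $\pi$ can be found in time $n^{O(1/\varepsilon)}$.*

*Proof.* Put $N=(h+1)(\lceil\log_2n\rceil+2)$ and $\delta=1/(2N)$. The *grid* consists of 0 and the numbers $n(1+\delta)^{-i}\ge1/4$ for integers $i\ge0$. It has $O(\log^3n)$ elements.

An *entry* for $y<x$ consists of a grid vector $(t_j)_{y<j\le x}$ and a partial scheme on the arcs whose heads are at most $y$. The partial scheme must be able to carry $t_j$ units from every $j$ to the sink simultaneously. We keep only the cheapest entry for each vector. There are $(\log n)^{O(h)}=n^{O(1/\varepsilon)}$ vectors.

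To process $y$, first add up entries of its children in all possible ways. Combine two lists at a time, in a balanced binary order, and round down to the grid after each addition. The resulting vectors also have a coordinate $t_y$. At level 0, let $t_y$ be the number of empty seats and let the other coordinates be zero.

Next try all grid values $s_0$ and $(s_j)_{y<j\le x}$ whose sum is at most $t_y$. Add $s_j$ to $t_j$, choosing the integer $a_{jy}\ge s_j$ that minimizes $\varphi_{jy}$. Add $s_0$ to $t_{p(y)}$, and include the link of $y$ if $s_0>0$ and it is not yet purchased. Drop the coordinate $t_y$ and round down. At $x$, add up the children's entries and return the cheapest result with $t_x\ge v/2$.

Consider an integral flow of value $v$ in the given scheme. For each subtree, or group of sibling subtrees, it defines the vector of amounts that enter from the ancestors. Suppose that at most $i$ successive roundings have occurred, where the choice of $s_0$ and the $s_j$ counts as one rounding. By induction, some entry dominates $(1+\delta)^{-i}$ times this vector and costs no more than the corresponding part of the given scheme.

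There are at most $N$ successive roundings, and $(1+\delta)^N<2$. Nonzero amounts in this induction are therefore at least $1/2$ and remain within the range of the grid. The lemma follows. □

A *push* with parameter $v\le e$ computes a scheme by Lemma 7. It buys the new links and the walks behind each $\varphi_{jw}(a_{jw})$, the latter with owner $w$. It then changes the seating as follows.

**Lemma 8.** *After a scheme of value at least $v/2$ is purchased, $\lceil v/(4h)\rceil$ more customers can be seated in polynomial time. Conditions (S1)–(S3) are preserved, and no hub is raised.*

*Proof.* Let $U_{jw}$ be the set of customers with hub $j$ in the new reach $K_w$. Then $|U_{jw}|\ge a_{jw}/2$, and each customer belongs to at most $h$ of these sets.

Replace the arc of capacity $a_{jw}$ by routes from $j$ to $w$ through the customers of $U_{jw}$. Give every customer total capacity 1. Divide the flow of the scheme by $2h$ and spread it evenly over these routes. The result is feasible and has value at least $v/(4h)$. By flow integrality, there are $\lceil v/(4h)\rceil$ paths that respect the sink capacities and use distinct customers.

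Process these paths one at a time. Carry a waiting customer with hub $x$ down the path. When the path goes from $j$ to $w$ through a seated customer $u$, the carried customer takes the seat of $u$. We then set $\eta(u)=w$ and carry $u$ onward. If $u$ is instead waiting, this is the first step of the path. In that case we set $\eta(u)=w$ and carry $u$ from the start. At the final depot, the carried customer takes an empty seat.

A carried customer descends only along purchased links before taking a seat, which gives (S2). Condition (S1) holds because $u\in K_w$. Each path fills one empty seat and leaves all other loads unchanged. □

## 5 Approximation algorithm

The algorithm has phases $\ell=0,\dots,h$. Before phase $\ell$, all waiting customers have hubs of level at least $\ell$, and all seated customers have hubs of lower level. We restore (C1) and (C2), which makes every cluster of level $\ell$ ready.

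Such a cluster is *active* if it is the hub of a waiting customer. The phase first computes possible repairs of each active cluster. It then selects one repair for each and raises the remaining customers.

### 5.1 Repairing a cluster

For an active cluster $x$ and all $\nu,r\in\{0,\dots,n\}$, run the following procedure on a copy of the state. Abandon a run if a required step is impossible.

1. Open a cheapest set of further depots in $x$ such that the open depots in $x$ have at least $\nu$ unstarted vehicles. This is a knapsack problem with small integers.
2. While $e>r$, restore (C2) for all $w\le x$ and do one of the following.
   - If $e\ge L$ and this run has started fewer than $\nu$ vehicles, start a vehicle at $x$ and seat $\min\{e,Q\}$ of the customers waiting at $x$ in it.
   - Otherwise, try a pull on a separate copy if one is possible, and record its result as an *outcome*. Then perform a push with $v=e-r$.
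3. Record the final state as an outcome.

Each iteration reduces $e$ and keeps (C1) valid, so $x$ is ready whenever a pull or push is attempted. Repairs of different clusters do not interfere with each other.

The *price* of an outcome is the sum of its new opening costs, the prices of its schemes, and the length of the walks selected by its pull, if any. Put $\Phi=C_0\alpha h^2\log n$ for a sufficiently large absolute constant $C_0$.

**Lemma 9.** *Some outcome leaves at most $r_x^*$ customers waiting at $x$ and has price at most $\Phi(h\Gamma_x+\Delta_x)$.*

*Proof.* For each depot $d\in x$, let $n_d$ be the number of vehicles started before the repair, and let $n_d^*$ be the number of local tours. Consider the run with
$$r=r_x^*,\qquad\nu=\sum_{d\in x}\max\{0,n_d^*-n_d\}.$$
The depots of the local tours have at least $\nu$ unstarted vehicles, so Step 1 costs at most $\Gamma_x$.

Consider an iteration that reaches the second alternative of Step 2. Suppose first that $\nu$ vehicles have been started. They all lie in the zone of $x$. Every union $S$ of $x$-zones containing $x$ then satisfies
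$$J(S)=\nu+\sum_{d\in S}n_d\ge J^*(S),$$
so Theorem 1(i) applies. Otherwise $e<L$ and an unstarted vehicle is available, so Theorem 1(ii) applies.

If $K_x^+$ has surplus at least $L-e$, the recorded pull leaves nobody waiting at $x$. By Lemma 5 and (3), it adds $O(\alpha\log n\,(\Gamma_x+\Delta_x))$ to the price, and we take this outcome.

In all other cases the transfer network has a flow of value $v=e-r$. By Lemmas 6–8, the push has price $O(\alpha h(h\Gamma_x+\Delta_x))$ and reduces $v$ by at least $v/(4h)$. After $O(h\log n)$ such pushes we have $e\le r$. Adding the prices proves the lemma. □

### 5.2 Collecting the remaining customers

For an outcome of $x$ with price $\pi$, define its *reduced price* as $\pi'=\max\{0,\pi-\Phi\Delta_x\}$. Let $e'$ be the number of customers it leaves waiting at $x$.

Each active cluster has the following *options*.

- For $w>x$, option $w$ has cost $g_{xw}$, the minimum of $\pi'+\Lambda e'\Delta_w/Q$ over the outcomes.
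- Option $0$ has cost $g_{x0}$, the minimum of $\pi'$ over the outcomes with $e'=0$. It is omitted if there are none.

Solve the following linear program, in which $\xi^w$ is a circulation on the nodes of $w$ and all variables are nonnegative:

$$\min\ \sum_x\Big(g_{x0}z_{x0}+\sum_{w>x}g_{xw}z_{xw}\Big)+h\sum_w\big(\Phi\Delta_wt_w+c\cdot\xi^w\big)\tag{4a}$$

$$\text{s.t.}\quad z_{x0}+\sum_{w>x}z_{xw}=1\qquad\text{for all active }x,\tag{4b}$$

$$z_{xw}\le t_w\qquad\text{for all active }x\text{ and }w>x,\tag{4c}$$

$$\xi^w(\delta^+(X))\ge z_{xw}\qquad\text{for all active }x,\ w>x,\text{ and }o_x\in X\subseteq w\setminus\{o_w\}.\tag{4d}$$

Here $\delta^+(X)$ is the set of arcs leaving $X$. Constraints (4d) are separated by minimum cut computations.

For each $x$, the options costing at most twice the $z$-average have total $z$-value at least $1/2$. There are at most $h+1$ options, so one of these has value at least $1/(4h)$. Choose it and adopt the corresponding outcome.

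For each chosen $w$, apply (T2) to $4h\xi^w$. This gives a closed walk in $w$ through $o_w$ and the centers of all clusters that chose $w$. Buy this *collection walk* with owner $w$, and raise the customers still waiting at those clusters to $w$. Condition (S1) is preserved by (2).

For $\ell\ge1$, let $A_\ell$ be the sum of $\Delta_x$ over the active clusters of phase $\ell$. Put $A_0=0$. Let $Z_\ell$ be the sum of four quantities in phase $\ell$:

- the reduced prices of the adopted outcomes;
- $\Lambda$ times the increase of $\Pi$ caused by collection;
- $\Phi\sum\Delta_w$ over the chosen clusters $w$;
- the lengths of the collection walks.

**Lemma 10.** *Program (4) is feasible, and $Z_\ell=O(\Phi h\Gamma+hA_\ell)$. The hidden constant does not depend on $C_0$.*

*Proof.* The rounding at most doubles the first part of (4a). Every chosen $w$ has $t_w\ge1/(4h)$, and its collection walk has length $O(h\,c\cdot\xi^w)$. Hence $Z_\ell$ is at most a constant times the optimum of (4).

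We construct a feasible solution from the outcomes of Lemma 9, whose reduced prices are at most $\Phi h\Gamma_x$. If $r_x^*=0$, take option 0. Otherwise take the lowest cluster $w>x$ that equals $\eta^*(u)$ for some $u\in x$. Then
$$r_x^*\Delta_w\le\sum_{u\in x:\ \eta^*(u)>x}\Delta_{\eta^*(u)}.$$
Each tour has at most $Q$ customers. By (1), the first part of (4a) is therefore at most $\Phi h\Gamma+\Lambda\Gamma$.

Put $t_w=1$ for the hubs of the optimal tours, so that $\sum_w\Delta_wt_w\le\Gamma$. Let $\xi^w$ consist of the optimal tours with hub $w$, each joined to $o_w$ by a round trip. For each $x$ that takes option $w$, add a round trip between $o_x$ and a customer of $x$ on one of these tours. These circulations satisfy (4d) and have total length at most $\Gamma+A_\ell$. □

### 5.3 Approximation guarantee

**Theorem 2.** *Fix $0<\varepsilon\le1$. For every feasible instance of the model in Section 2.1 whose travel costs satisfy the triangle inequality, a feasible solution of cost*
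$$O(\alpha\log^{7+\varepsilon}n)\cdot\mathrm{OPT}$$
*can be computed in polynomial time. In particular, [1] gives the ratio $O(\log^{9+\varepsilon}n)$. The algorithm is deterministic apart from its subroutines. If those are randomized, the guarantee holds with high probability.*

*Proof.* The root has only option 0, so nobody is waiting after phase $h$. Put $Z=\sum_\ell Z_\ell$ and $A=\sum_\ell A_\ell$.

Every active cluster above level 0 was chosen in an earlier collection step, so $\Phi A\le Z$. Lemma 10 gives $Z=O(\Phi h^2\Gamma+hA)$. For large $C_0$, the term involving $A$ is at most $Z/2$. Thus
$$Z=O(\Phi h^2\Gamma).\tag{5}$$

We now bound every cost by $Z$. Outcomes at level 0 have price zero. The adopted outcomes therefore have total price at most their reduced prices plus $\Phi A$, which is at most $Z$. Hubs are raised only by collection and by pulls, and pulls contribute at most $A$ to $\Pi$. Since $\Lambda\le\Phi$, we have $\Lambda\Pi\le Z$.

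Links are bought for three reasons.

- The links of schemes weigh at most $Z/\Lambda$ in total.
- The links bought for (C1) weigh at most $8\Pi$, by Lemma 3.
- Starting a vehicle at $x$ buys weight at most $2\Delta_x$. If $e_x$ customers wait at $x$ before its repair, then at most $e_x/Q+1$ vehicles are started there, because all but the last start full. These customers were all raised to $x$. Such links therefore weigh at most $2\Pi+2A$ in total.

Hence $\Lambda B=O(Z)$.

The remaining purchased walks come from schemes, pulls, collection and (C2). The first three types have total length $O(Z)$. By Lemma 3, the last type has length at most $3\Lambda B$. So $W=O(Z)$, and the opening costs are at most $Z$.

Every customer has been raised at least once, and its final hub is no higher than the target of its last raise. Thus $\sum_u\Delta_{\eta(u)}/Q\le\Pi$. By Lemma 2, (5) and (1), we obtain a feasible solution of cost
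$$O(hZ)=O(\alpha h^5\log n)\,\Gamma=O(\alpha\kappa h^5\log^2n)\,\mathrm{OPT}=O(\alpha\log^{7+\varepsilon}n)\,\mathrm{OPT}.$$

There are polynomially many scalings, hierarchies, runs and iterations. Each takes time $n^{O(1/\varepsilon)}$ times a polynomial in the input length. We return the solution found that is cheapest under the original costs. □

**Corollary 2.1.** *Under the triangle inequality, the ratio $O(\alpha\log^{7+\varepsilon}n)$ is achievable in polynomial time for each of the following problems, on feasible instances.*

*(i) The A-MDmTSP, and the A-MDCVRP and A-CLRP with unit demands. All constraints are met exactly.*

*(ii) The model of Section 2.1 with polynomially bounded positive integer demands that may be split into integer parts, where $L$ and $Q$ bound the load of a tour. All constraints are met exactly.*

*(iii) Covering the nodes by disjoint directed cycles whose sizes lie in $[L,Q]$, where $2\le L\le Q$ are part of the input.*

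*(iv) The A-MDCVRP and A-CLRP with arbitrary unsplittable demands $q_i>0$. Fleet limits are met exactly, and loads are at most $(1+1/n)Q+\max_iq_i$. The cost is compared with the optimum for capacity $Q$.*

*Proof.* Part (i) follows from Table 1. For (ii), replace each customer by one copy per unit of demand. For (iii), place a free depot with $n$ vehicles at every node, and shortcut the depots from the resulting tours.

For (iv), use demands $\lceil n^2q_i/Q\rceil$ and capacity $n^2+n$. Every original solution remains feasible. Part (ii) gives tours and a fractional assignment of customers to the tours visiting them, with original loads at most $(1+1/n)Q$. By Lenstra et al. [10], such an assignment can be rounded within its support so that each load grows by at most the largest demand. Shortcut each tour to the customers assigned to it. □

In part (iv), exact capacities cannot be achieved in polynomial time unless P = NP, because deciding feasibility includes bin packing.

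## 6 Conclusion

Under the triangle inequality and with unit demands, asymmetric multi-depot routing admits a polylogarithmic approximation with fleet limits, tour size bounds and opening costs all enforced exactly. The proof rests on the alternative between pulling and pushing, and on the fact that pushes can be made to descend through the cluster hierarchy.

The exponent in the guarantee is large, and the algorithm is not intended to compete with branch-and-cut on benchmark instances. We prove no matching hardness result, so the best achievable ratio remains open. It would also be useful to know whether the counting argument of Theorem 1 yields valid inequalities that give a linear relaxation with polylogarithmic integrality gap.
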